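# Optimal Bernstein- and Bennett-type Inequalities for Random Fields Under $\mathcal C$-mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For random fields on $\mathbb N^d$ with $\mathcal C$-mixing coefficient $e^{-br^\gamma}$, Yuan's Bernstein-type inequality loses a factor $(\log N)^{d/\gamma}$ against the independent case. This paper determines the true worst-case exponent. First, under the same assumption on the semi-norm, we prove an inequality whose exponent is proportional to $N$, for every finite sampling set and with no restriction on the size of the semi-norm. Second, we show that this exponent is optimal, up to a factor depending only on $(b,\gamma,d)$, jointly in the deviation, the variance, the uniform bound and the semi-norm. It has a phase transition at $\gamma=d$: the factor $\log z$ of Bennett's inequality becomes $(\log z)^{1-d/\gamma}$ for $\gamma>d$, becomes $\log\log z$ for $\gamma=d$, and disappears for $\gamma<d$. We also find the asymptotically exact constant in the variance term. Finally, we treat algebraic mixing rates and give an application to kernel density estimation.

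## 1 Introduction

### 1.1 Literature Review

For $N$ independent centered variables with variance $\sigma^2$ and uniform bound $A$, Bennett (1962) bounds the probability that their mean exceeds $t$ by an exponential whose exponent has order
$$N\,\frac tA\,\log\Big(1+\frac{At}{\sigma^2}\Big).$$
Bernstein's inequality is a weaker consequence. Both improve on Hoeffding (1963) when $\sigma\ll A$, as happens for kernel smoothers and for counts of rare events.

For strongly mixing data, Bernstein-type inequalities with logarithmic or polynomial losses are due to Merlevède, Peligrad and Rio (2009) for sequences and to Valenzuela-Domínguez, Krebs and Franke (2017) for fields. Samson (2000) avoids such losses for $\phi$-mixing sequences. His coefficients, like those of Wintenberger (2010), control many future observations jointly.

The $\mathcal C$-mixing condition of Maume-Deschamps (2006) controls only one observation at a time. Under geometric decay, Hang and Steinwart (2017) obtained the effective sample size $N/(\log N)^{2/\gamma}$, and Blanchard and Zadorozhnyi (2019) obtained $N/(\log N)^{1/\gamma}$ for Banach-valued sequences. The closest work to ours is Theorem 1 of Yuan (n.d.), see also Theorem 5 of Yuan and Spindler (2022). It covers non-stationary fields on a grid, with effective sample size $N/(\log N)^{d/\gamma}$.

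Inequalities for fields without a factor $\log N$ are known in other forms. Dedecker (2001) and Blanchard, Carpentier and Zadorozhnyi (2023) prove Hoeffding-type bounds under single-site conditions. Delyon (2009) proves Bernstein-type bounds containing uniform norms of conditional moments. Chazottes, Collet, Külske and Redig (2007) and Chazottes, Gallo and Takahashi (2026) obtain Gaussian concentration from couplings and from finitary codings. To our knowledge, the optimal variance-sensitive exponent for $\mathcal C$-mixing fields has not been determined.

### 1.2 Challenges and Contributions

The factor $\log N$ arises from spacing the observations so widely that $N$ decoupling errors have a bounded sum. With a smaller spacing, one has to control second moments under an exponentially tilted measure, and a field has no natural filtration for doing so. A second difficulty is the range $At\gg\sigma^2$, where many spatial scales may contribute to the exponent. A third is that the standard assumption on the semi-norm covers exponentials of functions, but not their squares or truncations.

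Our contributions are as follows.

1. Theorem 1 gives a Bennett-type inequality for geometrically $\mathcal C$-mixing fields, and Theorem 3 gives a matching lower bound.
2. Proposition 1 gives the asymptotically exact constant in the variance term.
3. Theorem 2 is a Bernstein-type inequality with explicit constants, for any mixing rate and any finite metric index set.

Several tools are borrowed. Telescoping over sites ordered by distance is used by Dedecker (2001) and Delyon (2009). Splitting into separated classes goes back to Hoeffding (1963); see also Janson (2004). Tail bounds from product moments appear in Schmidt, Siegel and Srinivasan (1995) and, recently, in Saks, Srinivasan and Valieva (2026). We also use the farthest-first ordering of Gonzalez (1985) and a tree estimate familiar from cluster expansions (Kotecký and Preiss, 1986). One of our examples is a version of the fractal percolation of Mandelbrot (1974).

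The new steps are a self-bounding inequality for the largest tilted second moment, and the use of the farthest-first ordering to collect a gain at every scale.

Section 2 fixes the setting. Section 3 states the upper bounds and compares them with earlier work. Section 4 states the lower bounds, Section 5 gives the application, and Section 6 records the limitations. The proofs are in the Supplementary.

## 2 $\mathcal C$-mixing

Let $(Z_i)_{i\in\mathbb N^d}$ take values in a measurable space $\mathsf Z$. Let $\mathcal C(\mathsf Z)$ be a vector space of bounded measurable functions with a semi-norm $\|\cdot\|$, and put $\|g\|_{\mathcal C}=\|g\|_\infty+\|g\|$. Write $|x|$ for the maximum norm on $\mathbb Z^d$, $\rho(U,i)=\min_{j\in U}|j-i|$ and $\mathcal F_U=\sigma(Z_j:j\in U)$. We use Yuan's definition, which we need only for $i\notin U$.

**Definition 1** The field is $\mathcal C$-mixing with non-increasing coefficient $C(\cdot)$ if, for every finite $U$, $i\notin U$, $f\in L^1(\mathcal F_U)$ and $g\in\mathcal C(\mathsf Z)$,
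$$|\mathrm{Cov}(f,g(Z_i))|\le C(\rho(U,i))\,\|f\|_{L^1}\|g\|_{\mathcal C}.$$
The mixing is *geometric* if $C(r)=e^{-br^\gamma}$ and *algebraic* if $C(r)=br^{-\gamma}$, where $b,\gamma>0$.

A coefficient $\nu^{-br^\gamma}$ with $\nu>1$ is geometric, with $b\log\nu$ in place of $b$. By duality, Definition 1 says that
$$\big|E[g(Z_i)\mid\mathcal F_U]-Eg(Z_i)\big|\le C(\rho(U,i))\,\|g\|_{\mathcal C}\quad\text{a.s.}\tag{1}$$

The next two assumptions hold throughout. The first is that of Hang and Steinwart (2017) and of Yuan.

**Assumption 1** If $f\in\mathcal C(\mathsf Z)$, then $e^f\in\mathcal C(\mathsf Z)$ and $\|e^f\|\le\|e^f\|_\infty\|f\|$.

Taking $f=0$ shows that constants belong to $\mathcal C(\mathsf Z)$ and have semi-norm zero.

**Assumption 2** The sampling set $\Lambda$ has $N$ elements. For $i\in\Lambda$ we have $X_i=h_i(Z_i)$, with $h_i\in\mathcal C(\mathsf Z)$ and
$$EX_i=0,\qquad EX_i^2\le\sigma^2,\qquad\|h_i\|_\infty\le A,\qquad\|h_i\|\le B,$$
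where $0<\sigma\le A$ and $B\ge0$. We write $S=\sum_{i\in\Lambda}X_i$.

Call the semi-norm *contractive* if $\varphi\circ f\in\mathcal C(\mathsf Z)$ and $\|\varphi\circ f\|\le\|f\|$ for every $f\in\mathcal C(\mathsf Z)$ and every 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$. The Hölder, Lipschitz and total variation semi-norms are contractive. So is the zero semi-norm on all bounded measurable functions, which gives the single-site $\phi$-mixing of Dedecker (2001). We do not assume contractivity, and we set
$$\beta=\begin{cases}B,&\text{if the semi-norm is contractive},\\ \max\{B,\sqrt{AB}\},&\text{otherwise.}\end{cases}$$
Thus $\beta=B$ for every semi-norm when $B\ge A$ or $B=0$.

We put $\alpha=d/\gamma$. The positive constants $c,c_1$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(b,\gamma,d)$. The value of $c$ may change from line to line.

## 3 Bernstein- and Bennett-type Inequalities

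### 3.1 Geometric $\mathcal C$-mixing

Put $L=\log(e+\beta/\sigma)$ and $\kappa=\log(e+B/A)$, so that $1\le\kappa\le L$. Define $I(t)=\min\{I_1(t),I_2(t)\}$, where
$$I_1(t)=\frac{t^2}{\sigma^2L^{d/\gamma}},\qquad I_2(t)=\frac tA\int_0^{\log(1+At/\sigma^2)}\frac{dy}{(\kappa+y)^{d/\gamma}}.$$

**Theorem 1** Let the field be geometrically $\mathcal C$-mixing. For every finite $\Lambda\subset\mathbb N^d$ and every $t>0$,
$$\mathbb P\{|S|\ge Nt\}\le2\exp\big(-cN\,I(t)\big).\tag{2}$$
The following Bernstein form also holds:
$$\mathbb P\{|S|\ge Nt\}\le2\exp\Big(-\frac{cNt^2}{\sigma^2L^{d/\gamma}+At\,\kappa^{d/\gamma}}\Big).\tag{3}$$

Formally setting $d/\gamma=0$ turns $I$ into Bennett's exponent. To see the effect of dependence, suppose that $B\lesssim A$ and $z=At/\sigma^2\ge3$. Then
$$I_2(t)\asymp\frac tA\times\begin{cases}1,&\gamma<d,\\ \log\log z,&\gamma=d,\\ (\log z)^{1-d/\gamma},&\gamma>d.\end{cases}\tag{4}$$
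Theorem 3 shows that all three orders are correct.

For comparison, we recall the earlier result in our notation.

*(Theorem 1, Yuan)* Let $\Lambda$ be a rectangular grid growing in all $d$ directions, and let $\omega>1$. If $N^{\omega-1}\ge2^{d-1}(1+B/A)$, then
$$\mathbb P\{|S|\ge Nt\}\le8\exp\Big(-\frac{Nt^2}{2(\frac\omega b\log N)^{d/\gamma}(\sigma^2+At)}\Big).\tag{5}$$

Theorem 1 improves (5) in the following respects.

1. The exponent is proportional to $N$. For $\phi$-mixing fields ($B=0$), inequality (3) is the classical Bernstein inequality up to a constant.
2. The linear term of (3) carries no logarithm when $B\lesssim A$, however small $\sigma$ is.
3. For $\gamma\ge d$, inequality (2) gains the further unbounded factor in (4).
4. There is no condition on $N$, on the size of $B$, or on the shape of $\Lambda$.

Moreover, (3) implies (5) up to the constant in the exponent. Indeed, replace $\sigma$ by $\tilde\sigma=\max\{\sigma,A/\sqrt N\}$. Under the condition of (5) we then have $L\lesssim\omega\log N$, and $\tilde\sigma^2\le\sigma^2+At$ for $t\ge A/N$. For $t<A/N$ the exponent in (5) is bounded.

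Yuan's "effective dimension" is also retained. If $\Lambda$ consists of $m$ layers of equal size, each lying in a translate of a $d'$-dimensional coordinate plane, a union bound gives $2m\exp(-cNI(t)/m)$ with $d'$ in place of $d$.

The next result replaces $\omega\log N$ in (5) by $\log(1+\beta/\sigma)+O(1)$ and keeps track of the leading constant.

**Proposition 1** Let the field be geometrically $\mathcal C$-mixing and let $0<\eta\le1$. There is $K=K(\eta,\gamma,d)$ such that, with $R=\big\lceil\big(b^{-1}\log[K(1+\beta/\sigma)]\big)^{1/\gamma}\big\rceil$, for all $\Lambda$ and $t>0$,
$$\mathbb P\{|S|\ge Nt\}\le2\exp\Big(-\frac{Nt^2}{2R^d\,((1+\eta)\sigma^2+3At)}\Big).$$

### 3.2 General and Algebraic $\mathcal C$-mixing

For a general coefficient, put
$$\varepsilon(r)=\min\Big\{1,\ 2\sqrt{C(r)}+\frac{6\beta C(r)}\sigma,\ \frac{(A+B)C(r)}\sigma\Big\},$$
$$\delta(r)=\min\Big\{1,\ \sqrt{(1+22B/A)C(r)},\ \frac{(A+22B)C(r)}\sigma\Big\}.$$
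In the next theorem $\Lambda$ may be any finite metric space, with $\rho$ in Definition 1 computed from its metric.

**Theorem 2** Suppose that, for every site of $\Lambda$, the $k$-th nearest other site is at distance at least $r_k$, for $1\le k<N$. Put
$$V=\sigma^2\Big(1+\sqrt2\sum_k\varepsilon(r_k)\Big),\qquad W=A\Big(2+\sqrt2\sum_k\delta(r_k)\Big).$$
Then, for $0\le\lambda<1/W$ and $t>0$,
$$\log Ee^{\pm\lambda S}\le\frac{NV\lambda^2}{2(1-\lambda W)},\qquad\mathbb P\{|S|\ge Nt\}\le2\exp\Big(-\frac{Nt^2}{2(V+Wt)}\Big).\tag{6}$$

For $\Lambda\subset\mathbb N^d$ we may take for $(r_k)$ the increasing list of the norms $|x|$, $x\in\mathbb Z^d\setminus\{0\}$, counted with multiplicity.

**Corollary 1** Let the field be algebraically $\mathcal C$-mixing on $\mathbb N^d$. If $\gamma>2d$, then
$$\mathbb P\{|S|\ge Nt\}\le2e^{-cNI_{\rm alg}(t)},\qquad I_{\rm alg}(t)=\min\Big\{\frac{t^2}{\sigma^2(1+\beta/\sigma)^{d/\gamma}},\ \frac t{A(1+B/A)^{d/\gamma}}\Big\}.$$
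If only $\gamma>d$, the same bound holds with $\big(\frac\sigma{A+B}\big)^{d/\gamma}\frac{t^2}{\sigma^2+At}$ in place of $I_{\rm alg}(t)$.

The exponent is again proportional to $N$. In Theorem 2 of Yuan and in Blanchard and Zadorozhnyi (2019), it is proportional to a power of $N$ smaller than one.

**Remark 1** For $\Lambda=\{1,\dots,N\}$, Hang and Steinwart impose (1) only for sets $U$ lying before $i$, or, in the time-reversed case, only after $i$. Under either one-sided condition, (6) holds with $r_k=k$ and with $4V$ in place of $V$. Hence (3) and Corollary 1 hold as well. Inequality (2), however, can fail under a one-sided condition.

## 4 Lower Bounds

Fix $0<\sigma\le A$ and $B\ge0$. Take $\mathsf Z=[-A,A]$, $h_i(x)=x$ and $\|g\|=B\,\mathrm{Lip}(g)$. For $B>0$ this is the Lipschitz semi-norm after rescaling the interval. For $B=0$ we mean the zero semi-norm on all bounded measurable functions. In both cases $\beta=B$. Call a $\mathsf Z$-valued field *admissible* if it satisfies Definition 1 with the given coefficient, $EZ_i=0$ and $EZ_i^2=\sigma^2$.

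**Theorem 3**

(i) In the geometric case, for each $t\in(0,A]$ there is an admissible field such that
$$\mathbb P\{S\ge Nt\}\ge\tfrac1{15}\exp\big(-c_1N\,I(t)\big)\tag{7}$$
for every cube $\Lambda=\{0,\dots,2^n-1\}^d$ with $Nt\ge c_1A\log^{d/\gamma}(e+(A+B)/\sigma)$.

(ii) In the algebraic case with $\gamma>2d$, the same holds with $I_{\rm alg}$ in place of $I$, for all sufficiently large $n$.

(iii) In the geometric case, let $K',V',W'$ be positive numbers. Suppose that $\mathbb P\{S\ge Nt\}\le K'\exp(-Nt^2/(2(V'+W't)))$ for all admissible fields, all cubes and all $t>0$. Then
$$V'\ge\sigma^2\big(b^{-1}\log(1+B/\sigma)\big)^{d/\gamma}.$$

The fields in (i) and (ii) can be made strictly stationary, if $1/15$ is replaced by a positive number independent of $n$.

Together, Theorems 1 and 3 identify the worst-case large deviation rate as $I(t)$, up to constants depending only on $(b,\gamma,d)$. By (iii), the variance term of Proposition 1 is within a factor $1+\eta+o(1)$ of the best possible as $B/\sigma\to\infty$.

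## 5 Application

Let the $Z_i$ be $\mathbb R^D$-valued with a common bounded density $f$ that is $s$-Hölder continuous, $0<s\le1$. Let $\mathsf K$ be a compactly supported Lipschitz kernel with integral one, and put
$$f_N(x)=\frac1{Nw^D}\sum_{i\in\Lambda}\mathsf K\Big(\frac{Z_i-x}w\Big),\qquad w=\Big(\frac{\log N}N\Big)^{1/(2s+D)}.$$

**Corollary 2** Let the field be $\mathcal C$-mixing for the zero semi-norm, either geometrically or algebraically with $\gamma>2d$. For every bounded $\mathcal X\subset\mathbb R^D$ and arbitrary sampling sets with $N\to\infty$,
$$\sup_{x\in\mathcal X}|f_N(x)-f(x)|=O_P\big((\log N/N)^{s/(2s+D)}\big).$$

This is the rate for independent data. In the geometric case, the same argument based on (5) would replace $\log N$ by $(\log N)^{1+d/\gamma}$.

## 6 Comments and Conclusions

For geometrically $\mathcal C$-mixing fields, the cost of dependence is governed by $B/\sigma$, $B/A$ and $At/\sigma^2$, and not by the sample size. Three questions are left open. We have not determined the exact constant in front of $I_2$. For algebraic rates we claim optimality only when $\gamma>2d$; for $d/2<\gamma\le d$, the Hoeffding-type bound of Blanchard et al. (2023) has an exponent proportional to $N$, which our method does not give. Finally, for non-contractive semi-norms with $0<B<A$, we do not know whether $\beta=\sqrt{AB}$ can be replaced by $B$.

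## References

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc., 57*, 33–45.

Blanchard, G., Carpentier, A., & Zadorozhnyi, O. (2023). Moment inequalities for sums of weakly dependent random fields. arXiv:2306.16403.

Blanchard, G., & Zadorozhnyi, O. (2019). Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. *Bernoulli, 25*, 3421–3458.

Chazottes, J.-R., Collet, P., Külske, C., & Redig, F. (2007). Concentration inequalities for random fields via coupling. *Probab. Theory Related Fields, 137*, 201–225.

Chazottes, J.-R., Gallo, S., & Takahashi, D. (2026). Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.

Dedecker, J. (2001). Exponential inequalities and functional central limit theorems for random fields. *ESAIM Probab. Stat., 5*, 77–104.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab., 14*, 752–779.

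Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci., 38*, 293–306.

Hang, H., & Steinwart, I. (2017). A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *Ann. Statist., 45*, 708–743.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc., 58*, 13–30.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms, 24*, 234–248.

Jogdeo, K., & Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist., 39*, 1191–1195.

Kotecký, R., & Preiss, D. (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys., 103*, 491–498.

Mandelbrot, B. B. (1974). Intermittent turbulence in self-similar cascades. *J. Fluid Mech., 62*, 331–358.

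Maume-Deschamps, V. (2006). Exponential inequalities and functional estimations for weak dependent data: applications to dynamical systems. *Stoch. Dyn., 6*, 535–560.

Merlevède, F., Peligrad, M., & Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V* (pp. 273–292). IMS.

Saks, M., Srinivasan, A., & Valieva, R. (2026). Concentration from product moments via an additional element of randomness. arXiv:2608.04125.

Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Ann. Probab., 28*, 416–461.

Schmidt, J. P., Siegel, A., & Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math., 8*, 223–250.

Valenzuela-Domínguez, E., Krebs, J. T. N., & Franke, J. E. (2017). A Bernstein inequality for spatial lattice processes. arXiv:1702.02023.

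Wintenberger, O. (2010). Deviation inequalities for sums of weakly dependent time series. *Electron. Commun. Probab., 15*, 489–503.

Yuan, Z. (n.d.). Some notes of inequalities under $\mathcal C$-mixing conditions and their applications to variance estimation. Preprint.

Yuan, Z., & Spindler, M. (2022). An improved Bernstein-type inequality for $\mathcal C$-mixing-type processes and its application to kernel smoothing. arXiv:2208.11481.

## Supplementary

We prove three lemmas, then Theorem 2, and then the remaining statements.

### Lemmas

The first lemma obtains squares and truncations from Assumption 1 alone.

**Lemma 1** Let $h\in\mathcal C(\mathsf Z)$ satisfy $\|h\|_\infty\le A$ and $\|h\|\le B$.

(i) The function $h^2$ is a uniform limit of functions $g_n\in\mathcal C(\mathsf Z)$ with $\limsup_n\|g_n\|\le22AB$.

(ii) For $0<a\le A$ there are $h^a,\chi^a\in\mathcal C(\mathsf Z)$ such that
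$$|h^a|\le\min\{|h|,a\},\qquad0\le\chi^a\le\min\{1,h^2/a^2\},\qquad|h-h^a|\le|h|\chi^a\le h^2/a,$$
and $\|h^a\|\le7AB/a$, $\|\chi^a\|\le3AB/a^2$.

**Proof of Lemma 1**

(i) The function $f=2+h/A$ takes values in $[1,3]$, and $\|f\|\le B/A$. Put
$$\varphi_n(x)=\sum_{l=1}^{n^2}\frac{e^{-l/n}-e^{-lx/n}}l.$$
The full series equals $\log\frac{1-e^{-x/n}}{1-e^{-1/n}}$, and for $x\ge1$ the omitted tail is at most $1/n$. Hence $\varphi_n\to\log$ uniformly on $[1,3]$. By Assumption 1,
$$\|\varphi_n(f)\|\le\frac1n\sum_{l\ge1}e^{-l/n}\|f\|\le\frac BA.$$
Thus $g_n=A^2(e^{2\varphi_n(f)}-4f+4)$ converges uniformly to $h^2$, and $\|g_n\|\le(2(9+o(1))+4)AB$.

(ii) Put $v=h/a$ and $\psi=(A/a)^2(\cosh(h/A)-1)$. Then $v^2/2\le\psi\le v^2$ and $\|\psi\|\le eAB/a^2$. Define
$$h^a=\frac a2\big(e^{v-\psi}-e^{-v-\psi}\big),\qquad\chi^a=1-e^{-\psi}.$$
Since $1\le\sinh(v)/v\le e^{v^2/6}$, the function $h^a$ equals $h$ times a factor in $[e^{-\psi},e^{-v^2/3}]$. Together with $|v|e^{-v^2/3}\le1$ and $\min\{1,v^2\}\le|v|$, this gives the pointwise bounds. Since $\pm v-\psi\le1/2$, Assumption 1 gives
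$$\|h^a\|\le a\sqrt e\,(B/a+eAB/a^2)\le7AB/a,\qquad\|\chi^a\|\le\|\psi\|\le3AB/a^2.\qquad\square$$

**Lemma 2** Let $i\notin U$, $\rho(U,i)\ge r$ and $T=E[X_i^2\mid\mathcal F_U]+\sigma^2$. Then, almost surely,
$$|E[X_i\mid\mathcal F_U]|\le\varepsilon(r)\sqrt T,\qquad|E[X_i^2\mid\mathcal F_U]-EX_i^2|\le A\delta(r)\sqrt T.$$

**Proof of Lemma 2**

Write $C=C(r)$. By (1) and Lemma 1(i), the left side of the second inequality is at most $CA(A+22B)$. It is also at most $A^2$ and at most $T$. Taking geometric means with $T$ gives the first two entries of $\delta$. The third follows from $\sqrt T\ge\sigma$.

Now let $H=|E[X_i\mid\mathcal F_U]|$. Jensen's inequality gives $H\le\sqrt T$, and (1) gives $H\le C(A+B)$. These yield the first and third entries of $\varepsilon$. For the second entry we may assume $C>0$, and it suffices to show that
$$H\le2\sqrt{CT}+6C\beta.\tag{8}$$

Write $h_i=h_i^a+(h_i-h_i^a)$, and use $EX_i=0$, (1) and Lemma 1(ii). This gives
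$$H\le Ca+(7CAB+T)/a.$$
Outside one null set this holds for all rational $a\in(0,A]$, and hence for all $a\in(0,A]$. Let $a_*=\sqrt{7AB+T/C}$. If $a_*\le A$, then $H\le2Ca_*$. Otherwise $H\le C(A+B)\le Ca_*+CB$. Since $Ca_*\le\sqrt{CT}+C\sqrt{7AB}$, inequality (8) holds with $\beta=\max\{B,\sqrt{AB}\}$.

For a contractive semi-norm, truncate $h_i$ at $\pm a$ instead. This gives $H\le C(a+B)+T/a$ for all $a>0$, and hence (8) with $\beta=B$. $\square$

The third lemma is the source of the integral in $I_2$.

**Lemma 3** Let $\Lambda\subset\mathbb N^d$, and for $i\in\Lambda$ let $Y_i\in[0,1]$ be a function of $Z_i$. Suppose that, for some $p>0$ and $\kappa_1\ge1$,
$$EY_i\le p,\qquad E[Y_i\mid\mathcal F_U]\le p+e^{\kappa_1-b\rho(U,i)^\gamma}\quad(i\notin U).$$
Then, for $u>4p$,
$$\mathbb P\Big\{\sum_{i\in\Lambda}Y_i\ge Nu\Big\}\le\exp\Big(-cNu\int_0^{\log(u/(4p))}\frac{dy}{(\kappa_1+y)^\alpha}\Big).$$

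**Proof of Lemma 3**

**Step 1** (Blocking) Choose $D_0=D_0(\gamma,d)\ge1$ with $\sum_{x\in\mathbb Z^d\setminus\{0\}}e^{-D_0|x|^\gamma}\le1/e$. Put
$$\theta(s)=e^{-D_0\kappa_1s^\gamma},\qquad\theta(\infty)=0,\qquad R=\big\lceil((2D_0+1)\kappa_1/b)^{1/\gamma}\big\rceil.$$
Split $\Lambda$ into its $m=R^d\lesssim\kappa_1^\alpha$ residue classes modulo $R$. Fix a class $\Lambda'$ and measure distances in units of $R$, so that $\Lambda'$ is identified with a subset of $\mathbb Z^d$. If $U\subset\Lambda'$ is at distance $s\ge1$ from $i\in\Lambda'$, the choice of $R$ gives $E[Y_i\mid\mathcal F_U]\le p+\theta(s)^2$.

**Step 2** (Product moments) Let $J\subset\Lambda'$ be non-empty. Choose $x_1\in J$, and then successively choose $x_l\in J$ as far as possible from $\{x_1,\dots,x_{l-1}\}$. Let $s_l$ be this distance, with $s_1=\infty$. The sequence $(s_l)$ is non-increasing. Conditioning on the predecessors, from the last point backwards, gives
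$$E\prod_{i\in J}Y_i\le\prod_l\big(p+\theta(s_l)^2\big).$$

Put $p'=u/4$ and $q'=\log(p'/p)$. Then
$$p+\theta(s)^2\le(p'+\theta(s))\max\{e^{-q'},\theta(s)\}\le(p'+\theta(s))\,e^{-\min\{q',\kappa_1s^\gamma\}}.$$
For every $s\ge0$, the closed balls of radius $s$ around the points with $s_l>s$ cover $J$. So there are at least $|J|(2s+1)^{-d}$ such points. Consequently,
$$\sum_l\min\{q',\kappa_1s_l^\gamma\}=\int_0^{q'}\#\{l:s_l>(y/\kappa_1)^{1/\gamma}\}\,dy\ge|J|\,\Gamma,$$
where $\Gamma=3^{-d}\int_0^{q'}(1+y/\kappa_1)^{-\alpha}dy$. We conclude that
$$e^{\Gamma|J|}\,E\prod_{i\in J}Y_i\le\prod_l\big(p'+\theta(s_l)\big).\tag{9}$$

**Step 3** (Counting forests) For each $J$ and $l\ge2$, fix a predecessor of $x_l$ at distance $s_l$. Expand the right side of (9). Regard $x_l$ as a root when the factor $p'$ is chosen, and join it to its fixed predecessor otherwise. Each non-zero term is then the weight of a rooted forest on $J$, where a root has weight $p'$ and an edge of length $s$ has weight $\theta(s)$. Different terms, and different sets $J$, give different rooted forests.

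Let $\tau_n$ be the maximum, over the position of the root, of the total weight of the trees in $\Lambda'$ of height at most $n$, counting edge weights only. Then $\tau_0=1$. Decomposing a tree at its root gives
$$\tau_{n+1}\le\prod_{x\ne0}\big(1+\theta(|x|)\tau_n\big)\le e^{\tau_n/e}.$$
Hence $\tau_n\le e$ for all $n$. The total weight of all rooted forests with vertices in $\Lambda'$, including the empty one, is therefore at most $(1+ep')^{|\Lambda'|}$.

**Step 4** (Chernoff bound) Let $\lambda=\log(1+e^\Gamma)\ge\log2+\Gamma/2$. By convexity, $e^{\lambda Y_i}\le1+e^\Gamma Y_i$. Expanding the product and using (9) and Step 3,
$$E\exp\Big(\lambda\sum_{i\in\Lambda'}Y_i\Big)\le\sum_{J\subset\Lambda'}e^{\Gamma|J|}E\prod_{i\in J}Y_i\le\exp(ep'|\Lambda'|).$$
Hölder's inequality over the $m$ classes gives $E\exp(\frac\lambda m\sum_{i\in\Lambda}Y_i)\le\exp(ep'N/m)$. Since $e/4<\log2$,
$$\mathbb P\Big\{\sum_{i\in\Lambda}Y_i\ge Nu\Big\}\le\exp\Big(-\frac{Nu}m\Big(\lambda-\frac e4\Big)\Big)\le\exp\Big(-\frac{Nu\Gamma}{2m}\Big).$$
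The lemma follows from $m\lesssim\kappa_1^\alpha$. $\square$

### Proof of Theorem 2

**Step 1** (Telescoping) Fix $0\le\lambda<1/W$. For $w\in[0,\lambda]^\Lambda$ let $F_w=\exp(\sum_jw_jX_j)$, and put
$$M(\lambda)=\max_wEF_w,\qquad Q=\max\Big\{\sigma^2M(\lambda),\ \max_{i,w}E[X_i^2F_w]\Big\}<\infty.$$
Fix $i$ and $w$. List $\Lambda$ as $j_0=i,j_1,\dots,j_{N-1}$ in order of increasing distance from $i$. Let $U_k=\{j_k,\dots,j_{N-1}\}$ and
$$F_{k,s}=\exp\Big(sX_{j_k}+\sum_{l>k}w_{j_l}X_{j_l}\Big),\qquad0\le s\le w_{j_k}.$$
Each $F_{k,s}$ is $\mathcal F_{U_k}$-measurable and equals $F_{w'}$ for some $w'\in[0,\lambda]^\Lambda$. Moreover,
$$F_w-1=\sum_{k=0}^{N-1}\int_0^{w_{j_k}}X_{j_k}F_{k,s}\,ds.$$
Hence every bounded centered variable $\xi$ satisfies
$$|E[\xi F_w]|\le\lambda\sum_{k=0}^{N-1}\sup_s\big|E[\xi X_{j_k}F_{k,s}]\big|.\tag{10}$$

**Step 2** (Self-bounding) Take $\xi=X_i$ in (10). The term $k=0$ is at most $Q$. For $k\ge1$, condition on $\mathcal F_{U_k}$ and apply Lemma 2 with $T=E[X_i^2\mid\mathcal F_{U_k}]+\sigma^2$. Note that
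$$E[TF_{k,s}]=E[X_i^2F_{k,s}]+\sigma^2EF_{k,s}\le2Q.$$
The Cauchy–Schwarz inequality then gives
$$|E[X_iX_{j_k}F_{k,s}]|\le\varepsilon(r_k)\,E[TF_{k,s}]^{1/2}\,E[X_{j_k}^2F_{k,s}]^{1/2}\le\sqrt2\,\varepsilon(r_k)Q.$$
Therefore
$$|E[X_iF_w]|\le\lambda VQ/\sigma^2.\tag{11}$$

Next take $\xi=X_i^2-EX_i^2$. The term $k=0$ is at most $A\,E[(X_i^2+\sigma^2)F_{0,s}]\le2AQ$. For $k\ge1$, the same argument with the second inequality of Lemma 2 gives the bound $\sqrt2A\delta(r_k)Q$. Therefore
$$E[X_i^2F_w]\le\sigma^2M(\lambda)+\lambda WQ.$$
Maximizing over $i$ and $w$ yields $Q\le\sigma^2M(\lambda)/(1-\lambda W)$. With (11), this gives
$$|E[X_iF_w]|\le\frac{\lambda V}{1-\lambda W}\,M(\lambda)\qquad\text{for all }i\in\Lambda,\ w\in[0,\lambda]^\Lambda.\tag{12}$$

**Step 3** (Integration) For $v\in[0,1]^\Lambda$ we have $\frac d{d\mu}EF_{\mu v}=\sum_iv_iE[X_iF_{\mu v}]$. Apply (12) with $\mu$ in place of $\lambda$, integrate, and maximize over $v$:
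$$M(\lambda)\le1+\int_0^\lambda\frac{NV\mu}{1-\mu W}\,M(\mu)\,d\mu.$$
Gronwall's inequality gives $\log M(\lambda)\le NV\lambda^2/(2(1-\lambda W))$. Since $Ee^{\lambda S}\le M(\lambda)$, and the same argument applies to $-h_i$, the first part of (6) follows. The second follows from Markov's inequality with $\lambda=t/(V+Wt)$. $\square$

### Proof of Theorem 1

**Step 1** (The Bernstein form) For every $H\ge0$,
$$\sum_{x\in\mathbb Z^d}\min\{1,He^{-b|x|^\gamma/2}\}\lesssim\log^\alpha(e+H).$$
Indeed, the number of $x$ with $|x|^\gamma\le(4/b)\log(e+H)$ has at most this order, and every other term is at most $e^{-b|x|^\gamma/4}$. Taking $H=2+6\beta/\sigma$ and $H=\sqrt{1+22B/A}$, we find $V\lesssim\sigma^2L^\alpha$ and $W\lesssim A\kappa^\alpha$ in Theorem 2. This proves (3), which we use in the form
$$\mathbb P\{|S|\ge Nt\}\le2\exp\Big(-cN\min\Big\{\frac{t^2}{\sigma^2L^\alpha},\frac t{A\kappa^\alpha}\Big\}\Big).\tag{13}$$

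**Step 2** (Truncation) To prove (2) we may assume $t\le A$. Put
$$z=\frac{At}{\sigma^2},\qquad q=\log(1+z),\qquad G=\int_0^q(1+y/\kappa)^{-\alpha}dy\le q,$$
so that $I_2(t)=tG/(A\kappa^\alpha)$. Since $z=e^q-1$ and $G\le q$, there is $G_0=G_0(\alpha)\ge2$ such that $G\ge G_0$ implies
$$z\ge16G^4e^{q/2},\quad z\ge G\log^\alpha(7G^2),\quad\log(4G^4)\le\frac G2,\quad2\big(1+\log(4G^4)\big)^\alpha\le G.\tag{14}$$
If $G<G_0$, then (13) already gives (2). Assume from now on that $G\ge G_0$.

Apply Lemma 1(ii) to each $h_i$ with $a=A/G^2$, and set
$$X_i'=h_i^a(Z_i)-Eh_i^a(Z_i),\qquad Y_i=\chi_i^a(Z_i),\qquad p=\frac{\sigma^2}{a^2},\qquad u=\frac t{4A}.$$
Then $EY_i\le p$ and $u/(4p)=z/(16G^4)\ge e^{q/2}$. Also $|X_i-X_i'|\le AY_i+Ap\le AY_i+t/4$. Hence
$$\mathbb P\{|S|\ge Nt\}\le\mathbb P\Big\{\Big|\sum_iX_i'\Big|\ge\frac{Nt}2\Big\}+\mathbb P\Big\{\sum_iY_i\ge Nu\Big\}.\tag{15}$$

**Step 3** (Small values) The $X_i'$ satisfy Assumption 2 with parameters $\sigma$, $A'=2A/G^2$ and $B'=7G^2B$. Here $\sigma\le A'$, because $\sigma^2=At/z\le A^2/(16G^4)$. Denote the corresponding quantities by $\beta',L',\kappa'$.

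We have $\kappa'\le\kappa+\log(4G^4)\le\kappa(1+\log(4G^4))$. So (14) gives
$$\frac t{A'\kappa'^\alpha}\ge\frac{tG}{A\kappa^\alpha}=I_2(t).$$
Next, $\beta'\le7G^2\beta$, so $L'\le L+\log(7G^2)$. Using $t^2/\sigma^2=tz/A$, (14) and $\kappa\ge1$,
$$\frac{t^2}{\sigma^2L'^\alpha}\ge2^{-\alpha}\min\Big\{I_1(t),\frac{tz}{A\log^\alpha(7G^2)}\Big\}\ge2^{-\alpha}I(t).$$
By (13), the first term in (15) is at most $2e^{-cNI(t)}$.

**Step 4** (Large values) We have $\|\chi_i^a\|_{\mathcal C}\le1+3G^4B/A\le e^{\kappa_1}$, where $\kappa_1=\kappa+\log(4G^4)$. By (1), Lemma 3 applies. Its integrand is decreasing, so its integral is at least
$$\int_0^{q/2}\frac{dy}{(\kappa_1+y)^\alpha}\ge\frac12\int_0^q\frac{dy}{(\kappa_1+y)^\alpha}\ge\frac{G-(\kappa_1-\kappa)}{2\kappa^\alpha}\ge\frac G{4\kappa^\alpha}.$$
The second inequality comes from shifting $y$ by $\kappa_1-\kappa$, and the third from (14). Thus the second term in (15) is at most $e^{-cNI_2(t)}$.

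Altogether $\mathbb P\{|S|\ge Nt\}\le3e^{-cNI(t)}$. Since $\min\{1,3e^{-x}\}\le2e^{-x/2}$, this proves (2). $\square$

### Proof of Proposition 1

Choose $K\ge2$ with $12\sum_{x\ne0}K^{-|x|^\gamma/2}\le\eta$. For $x\in\mathbb Z^d\setminus\{0\}$, the definition of $R$ gives
$$C(R|x|)\le\frac{K^{-|x|^\gamma}}{1+\beta/\sigma}.$$
Since $B/A\le\beta/\sigma$, both $\varepsilon(R|x|)$ and $\delta(R|x|)$ are at most $8K^{-|x|^\gamma/2}$. On each of the $m=R^d$ residue classes modulo $R$, Theorem 2 therefore applies with $V\le(1+\eta)\sigma^2$ and $W\le3A$.

Let $S_1,\dots,S_m$ be the sums over these classes. By Hölder's inequality, for $0\le\lambda<1/(3mA)$,
$$\log Ee^{\pm\lambda S}\le\frac1m\sum_{l=1}^m\log Ee^{\pm m\lambda S_l}\le\frac{Nm(1+\eta)\sigma^2\lambda^2}{2(1-3mA\lambda)}.$$
Markov's inequality finishes the proof as before. $\square$

### Proof of Corollary 1

For $s>d$ and $H\ge0$, the sum $\sum_{x\ne0}\min\{1,H|x|^{-s}\}$ is at most a constant, depending on $s$ and $d$, times $(1+H)^{d/s}$.

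If $\gamma>2d$, use the second entries of $\varepsilon$ and $\delta$, with $s=\gamma/2$ and $s=\gamma$. This gives $V\lesssim\sigma^2(1+\beta/\sigma)^\alpha$ and $W\lesssim A(1+B/A)^\alpha$.

If $\gamma>d$, use the third entries, with $s=\gamma$. Then $V/\sigma^2$ and $W/A$ are both $\lesssim((A+B)/\sigma)^\alpha$. In each case, apply (6). $\square$

### Proof of Remark 1

After reversing the labels if necessary, (1) holds for $U\subset\{1,\dots,i-1\}$. Let $M_n$ be the maximum of $EF_w$ over $w\in[0,\lambda]^\Lambda$ supported in $\{1,\dots,n\}$. In the definition of $Q$, replace $M(\lambda)$ by $M_n$, and allow only pairs $(i,w)$ with $i\le n$ and $w$ supported in $\{1,\dots,i\}$.

With $j_k=i-k$, Steps 1 and 2 of the proof of Theorem 2 involve only such pairs. Hence (12) holds for them, with $M_n$ in place of $M(\lambda)$. Also $M_n\le e^{\lambda A}M_{n-1}\le2M_{n-1}$, because $\lambda A<1/2$. Integrating (12) in the coordinate $w_n$ gives
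$$M_n\le M_{n-1}\Big(1+\frac{2\lambda^2V}{1-\lambda W}\Big).$$
Iteration proves (6) with $4V$.

For the last assertion, let $\gamma=1$ and $B=0$. Consider the centered law on $\{A,-\sigma^2/A\}$. Take the stationary Markov chain that keeps its state with probability $\vartheta=e^{-b}/2$ and is otherwise redrawn from this law. Its one-sided coefficient is at most $2\vartheta^r\le e^{-br}$, and
$$\mathbb P\{S=NA\}\ge\mathbb P\{X_1=A\}\,\vartheta^{N-1}.$$
This contradicts (2) for small $\sigma$ and large $N$, since $I(A)\to\infty$ as $\sigma\to0$. $\square$

### Proof of Theorem 3

If $|x-x'|\le2a$, then $(a+B)|g(x)-g(x')|\le2a\|g\|_\infty+2a\|g\|$. That is,
$$|g(x)-g(x')|\le\frac{2a}{a+B}\,\|g\|_{\mathcal C}.\tag{16}$$
As before, put $z=At/\sigma^2$ and $q=\log(1+z)$.

**Step 1** (Blocks of signs) Let $R_1$ be the smallest positive integer with $C(R_1)<\sigma/(\sigma+B)$, and let $1\le R\le R_1$. Tile $\mathbb N^d$ by cubes of side $R$. On each cube let the field be constant and equal to $\pm\sigma$, with independent fair signs.

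If $\rho(U,i)\ge R$, then $Z_i$ is independent of $\mathcal F_U$. Otherwise, by (16), the left side of (1) is at most
$$\tfrac12|g(\sigma)-g(-\sigma)|\le\frac\sigma{\sigma+B}\|g\|_{\mathcal C}\le C(\rho(U,i))\|g\|_{\mathcal C}.$$
So the field is admissible.

Take $R=R_1$. Along cubes that are unions of tiles, $S/\sqrt N$ converges in law to $\mathcal N(0,\sigma^2R_1^d)$. In (iii), put $t=x/\sqrt N$, let $N\to\infty$, and then let $x\to\infty$. This gives $V'\ge\sigma^2R_1^d$. Since $bR_1^\gamma>\log(1+B/\sigma)$, part (iii) follows.

Now let $R$ be the largest power of two not exceeding $R_1$. Suppose that $t\le\sigma$ and $N\ge R^d$. The cube $\Lambda$ carries $m=N/R^d$ signs. Put $x=t/\sigma$, and split the signs into groups of size $n_0$, the largest power of two not exceeding $\max\{1,\min\{m,1/(4x^2)\}\}$. There are at most $1+8mx^2$ groups.

Each group has sum at least $n_0x$ with probability at least $3/32$. This is clear if $n_0=1$. Otherwise $n_0x\le\sqrt{n_0}/2$, and the claim follows from symmetry and the Paley–Zygmund inequality for the squared sum. Hence
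$$\mathbb P\{S\ge Nt\}\ge(3/32)^{1+8Nt^2/(\sigma^2R^d)}\qquad(t\le\sigma).\tag{17}$$
Here $R^d\asymp L^\alpha$ in the geometric case, and $R^d\asymp(1+B/\sigma)^\alpha$ in the algebraic case.

**Step 2** (A cascade) Suppose that $z\ge1$. Put
$$p=\frac{\sigma^2}{A^2+\sigma^2},\qquad u=pe^q=p+(1-p)\frac tA.$$
Then $u\le1$ and $t/(2A)\le u\le2t/A$. Let $y_{-1}=0$, and define a non-decreasing sequence $y_j\to\infty$ by
$$e^{-y_j}=\min\Big\{1,\frac{A+B}{2A}\,C(2^{j+1})\Big\},\qquad j\ge0.$$
For $y\ge0$ let $j(y)=\min\{j\ge0:y_j>y\}$, and let $j_*=j(q)$. Put
$$\pi_j=e^{-(y_j-y_{j-1})}\quad(0\le j<j_*),\qquad\pi_{j_*}=pe^{y_{j_*-1}}\le u.$$

For $0\le j\le j_*$, retain each dyadic cube of side $2^j$ with probability $\pi_j$, all independently. Let $\zeta_i=1$ if all $j_*+1$ cubes containing $i$ are retained, and $\zeta_i=0$ otherwise. Then $E\zeta_i=p$. So $Z_i=A(\zeta_i-p)/(1-p)$ takes the values $A$ and $-\sigma^2/A$, is centered, and has variance $\sigma^2$.

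To check (1), let $2^j\le\rho(U,i)<2^{j+1}$. The dyadic cubes of side at most $2^j$ that contain $i$ do not meet $U$. If $j\ge j_*$, then $Z_i$ is independent of $\mathcal F_U$. If $j<j_*$, then both $E[\zeta_i\mid\mathcal F_U]$ and $p$ lie between $0$ and
$$\pi_0\cdots\pi_j=e^{-y_j}\le\frac{A+B}{2A}\,C(\rho(U,i)).$$
Now (16) with $a=A$ gives (1). So this field is admissible too.

**Step 3** (Deviations of the cascade) Call a dyadic cube of side $2^{j_*}$ *full* if $\zeta\equiv1$ on it. These cubes are full independently, each with probability $\pi=\prod_{j\le j_*}\pi_j^{2^{(j_*-j)d}}\le u$. Moreover,
$$\log\frac u\pi=q-y_{j_*-1}+\sum_{j<j_*}2^{(j_*-j)d}(y_j-y_{j-1})=2^{j_*d}\int_0^q2^{-dj(y)}dy.\tag{18}$$

Suppose that $Nu\ge2^{j_*d}$. Then $\Lambda$ is a union of $m=N2^{-j_*d}$ such cubes, and $k=\lceil um\rceil$ satisfies $k\le\min\{m,2um\}$. If at least $k$ of the cubes are full, then $S\ge Nt$.

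A binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$ (Jogdeo and Samuels, 1968). We obtain $\mathrm{Bin}(m,\pi)$ from $\mathrm{Bin}(m,k/m)$ by keeping each success with probability $\pi m/k$. Hence
$$\mathbb P\{\mathrm{Bin}(m,\pi)\ge k\}\ge\tfrac12(\pi m/k)^k.$$
Since $k\log(k/(um))\le k/(um)\le2$, identity (18) gives
$$\mathbb P\{S\ge Nt\}\ge\frac1{2e^2}\exp\Big(-\frac{4Nt}A\int_0^q2^{-dj(y)}dy\Big)\qquad(z\ge1).\tag{19}$$

**Step 4** (The geometric case) For $y\ge0$, the inequality $y_j>y$ is equivalent to $b2^{(j+1)\gamma}>y+\log\frac{A+B}{2A}$. Hence $2^{dj(y)}\asymp(\kappa+y)^\alpha$. So (17) has exponent of order $NI_1(t)$, and (19) has exponent of order $NI_2(t)$. Both prefactors exceed $1/15$.

The conditions $N\ge R^d$ and $Nu\ge2^{j_*d}$ follow from the condition in (i) when $c_1$ is large. This is because $t\le A$, $u\ge t/(2A)$, and both $L$ and $\kappa+q$ are $\lesssim\log(e+(A+B)/\sigma)$. There are three cases.

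- If $z\ge1$ and $t\le\sigma$, both examples are available, and we take the one corresponding to the smaller of $I_1(t)$ and $I_2(t)$.
- If $z<1$, then $t<\sigma$ and $z/2\le q\le1$. Hence $I_2(t)\gtrsim tz/(A\kappa^\alpha)\ge I_1(t)$, and (17) suffices.
- If $t>\sigma$, then $z>A/\sigma\ge1$ and $L\le\kappa+\log(A/\sigma)\le\kappa(1+q)$. Hence
$$I_1(t)\ge\frac{tz}{A\kappa^\alpha(1+q)^\alpha}\gtrsim\frac{tq}{A\kappa^\alpha}\ge I_2(t),$$
and (19) suffices.

This proves (i).

**Step 5** (The algebraic case) Here $2^{dj(y)}\asymp e^{\alpha y}(1+B/A)^\alpha$, so the integral in (19) is $\lesssim(1+B/A)^{-\alpha}$. Thus (17) and (19) attain the first and second entries of $I_{\rm alg}$, respectively. If $z<1$, the first entry is the smaller. If $t>\sigma$, the second is the smaller, because $a\mapsto a(1+B/a)^\alpha$ is increasing for $\alpha\le1$. In the remaining case both examples are available. This proves (ii).

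**Step 6** (Stationarity) Translate either field by an independent vector, uniformly distributed over one tile of side $R$ or $2^{j_*}$. The resulting field is strictly stationary. The one-site law does not depend on the translation, so (1) holds conditionally on the translation and hence unconditionally. The translation is zero with a positive probability independent of $n$, which gives the last assertion. $\square$

### Proof of Corollary 2

For fixed $x$, apply (3) or Corollary 1 to the centered function $\mathsf K((\cdot-x)/w)-E\mathsf K((Z_i-x)/w)$. Here $B=0$, $A$ is a constant, and $\sigma^2$ is a constant multiple of $w^D$. Take $t=Hw^{D+s}$ and use $Nw^{D+2s}=\log N$. Once $Hw^s\le1$,
$$\mathbb P\{|f_N(x)-Ef_N(x)|\ge Hw^s\}\le2N^{-c'H^2},$$
where $c'>0$ does not depend on $x$, $H$ or $N$.

The function $f_N-Ef_N$ has Lipschitz constant $O(w^{-D-1})$. It therefore suffices to control it on a net of $\mathcal X$ of mesh $w^{D+1+s}$. Such a net has polynomially many points in $N$, so a union bound with $H$ large gives $\sup_{\mathcal X}|f_N-Ef_N|=O_P(w^s)$. The bias is $O(w^s)$ by Hölder continuity. $\square$
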